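# When Multi-word Compare and Swap Can Be Packed

Claude

*Autonomous unpublished manuscript*

## Abstract

Guerraoui, Kogan, Marathe and Zablotchi (DISC 2020) showed that a lock-free, disjoint-access-parallel (DAP) implementation of $k$-word compare-and-swap ($k$-CAS) for $n>k$ processes cannot be "packed": some call applies CAS to $k$ distinct locations. Their proof uses *strict* DAP, which no lock-free implementation satisfies when $k\ge2$ and $n\ge3$. We study the question for deterministic, linearizable, lock-free implementations under the standard *weak* DAP condition.

We first prove that, for every $r\le k$, some call applies CAS to $r$ locations as soon as $n\ge3r^{r-1}$. We then give an algorithm, using unbounded memory, in which every call applies CAS to $O(\log n\log^*n)$ locations regardless of $k$, and an uncontended call performs no CAS. The number of processes at which packing becomes impossible therefore lies between $2^{\Omega(k/\log^*k)}$ and $3k^{k-1}$.

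## 1 Introduction

A multi-word compare-and-swap (MCAS) atomically checks and updates several words. Hardware typically offers only the single-word instruction, so MCAS is built in software from reads, writes and CAS. Since CAS is the most expensive of the three, it is natural to ask how much of it is needed.

Guerraoui et al. [13] gave an algorithm that performs $k+1$ CASes in an uncontended call, together with a lower bound. The *range* of a call is the set of locations to which it applies CAS. Their theorem says that every lock-free DAP implementation for $n>k$ processes has a call with a range of size at least $k$.

The proof in [13] takes DAP to mean that calls on disjoint words never apply CAS to the same location, even when a third call conflicts with both. The algorithm of [13] does not have this property, because both calls may help the third. In fact, no lock-free implementation with $k\ge2$ and $n\ge3$ has it (Proposition 4). The usual condition for algorithms that help is weak DAP [5], which lets calls interfere when a chain of conflicts connects them. The counting argument of [13] gives nothing under weak DAP, since all the calls it considers may share one location.

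We prove the lower bound under weak DAP (Theorem 10). For every $r\le k$, a deterministic lock-free implementation for $n\ge3r^{r-1}$ processes has a call with a range of size at least $r$. This gives the full bound $k$ when $n\ge3k^{k-1}$, and $\Omega(\min\{k,\log n/\log\log n\})$ in general. The proof prepares $r$ races in isolation and then invokes a call that depends on all of them. Either some racer is driven to a new location while its outcome is still undetermined, and we recurse, or a parity argument forces the new call to perform a CAS in every race.

This bound needs far more than $k+1$ processes, and we show that it has to. We give a lock-free, weakly DAP algorithm in which every range, in every execution, has size $O(\log n\log^*n)$ (Theorem 11). For $n=k+1$ and large $k$, the statement of [13] is thus false under weak DAP. For $k\ge\log n$, our two bounds place the optimal worst-case range at $(\log n)^{1\pm o(1)}$.

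The algorithm also lowers the number of CASes in an uncontended call from $k+1$ to zero, and its reads never write. It is not meant to be practical: it reads $n$ registers per word and never reclaims memory. Under contention we bound the number of locations to which CAS is applied, which is the measure in the theorem of [13]. We do not bound the number of CAS instructions.

Section 2 describes the model, Section 3 proves the lower bound, and Section 4 presents the algorithm. Section 5 discusses related work and Section 6 concludes. The Appendix proves the algorithm correct.

## 2 System Model

There are $n\ge2$ deterministic asynchronous processes. They communicate through *locations* that support atomic read, write and CAS. A location may hold an arbitrary finite value. In our algorithm, such a value can be replaced by a pointer to an immutable record.

The implemented object consists of at least $kn$ *words*, initially 0. A *call* to $k$-CAS names $k$ *target* words, with an expected and a new value for each. If all targets hold their expected values, the call installs the new values and *succeeds*. Otherwise it *fails* and changes nothing. The object also has a read operation, which has one target. All implementations are linearizable. An implementation is *lock-free* if infinitely many operations return in every infinite execution.

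Two distinct operations are *neighbors* if they share a target. They *overlap* if neither returns before the other is invoked. Two steps *contend* if they access the same location and at least one is a write or a CAS.

**Definition 1 (DAP).** An implementation is *strictly DAP* if operations with disjoint targets never take contending steps. It is *weakly DAP* if any two operations that are simultaneously poised to take contending steps are joined by a path of neighbors, each of which overlaps at least one of the two.

DAP originates with Israeli and Rappoport [17]. Weak DAP is due to Attiya, Hillel and Milani [5], and we use the formulation of [19]. Logarithms are to base 2.

## 3 Impossibility

Fix a lock-free implementation. In this section each process makes at most one call, and each call asks to change all its targets from 0 to 1. Once all calls have returned, linearizability implies:

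$$\text{a call succeeds if and only if none of its neighbors succeeds.}\tag{1}$$

A *continuation* of a configuration is an execution from it without new invocations. By lock-freedom and König's lemma, the continuations of a configuration have bounded length. A call is *bivalent* if it succeeds in some continuation and fails in another. Otherwise it is *settled*, and it has a unique outcome.

### 3.1 Critical Configurations

**Lemma 2.** *Suppose that two reachable configurations have the same calls, and differ at most in the state of one call. A call that is settled in both has the same outcome in both.*

*Proof.* From both configurations, run all calls except the exceptional one to completion, in the same order. They return the same responses. Then run the exceptional call. By (1), its response is also the same. ∎

A configuration is *critical* for a call $e$ if $e$ is bivalent and every step settles it. The next lemma adapts Herlihy's argument [16].

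**Lemma 3.** *If $e$ is bivalent, some continuation leads to a configuration that is critical for $e$. In such a configuration, all pending calls, including $e$, are poised to apply CAS to the same location.*

*Proof.* A longest continuation that keeps $e$ bivalent ends in a critical configuration $C$. Let $p$ and $q$ be calls whose next steps settle $e$ with opposite outcomes.

- If the two steps access different locations, then $Cpq=Cqp$.
- If $p$ reads, then $Cpq$ and $Cq$ differ only in the state of $p$.
- If $p$ writes to the location that $q$ accesses, then $Cqp$ and $Cp$ differ only in the state of $q$.

Each case contradicts Lemma 2, as do the symmetric cases. So both steps are CASes on one location. Both outcomes occur among the next steps, so the same holds for all pending calls. ∎

**Proposition 4.** *If $k\ge2$ and $n\ge3$, there is an execution in which two calls with disjoint targets apply CAS to the same location. In particular, the implementation is not strictly DAP.*

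*Proof.* Invoke a call $e$ and two neighbors of $e$ with disjoint targets. Solo runs show that $e$ is bivalent. By (1), the response of either neighbor determines that of $e$. Hence both neighbors are pending in a configuration that is critical for $e$, and Lemma 3 applies. ∎

From now on, the implementation is weakly DAP. We use this only through the following standard consequence (compare [5, 19]).

**Lemma 5.** *Let $\alpha_1,\dots,\alpha_r$ be executions from the initial configuration that use pairwise disjoint sets of processes and of words. No two steps from different $\alpha_i$ contend. Hence every interleaving of the $\alpha_i$ is an execution, with the same responses.*

*Proof.* Otherwise, choose contending steps in $\alpha_i$ and $\alpha_j$ with the smallest sum of positions. The two prefixes before these steps do not contend, so their concatenation is an execution. At its end, two operations joined by no path of neighbors are poised to contend. ∎

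### 3.2 Combining Independent Races

**Definition 6 (Gadget).** A *gadget of level $j$* is an execution with a distinguished call $e$ such that:

1. its final configuration is critical for $e$;
2. its *territory*, which is the range of $e$ together with the location that $e$ is poised to access, has size at least $j$;
3. at least $k-j$ targets of $e$ are *private*, meaning that no other call targets them.

Let $r\le k$ and $j<k$. Take gadgets $\alpha_1,\dots,\alpha_r$ of level $j$ on disjoint processes and words, with distinguished calls $e_i$ and territories $L_i$. The territories are pairwise disjoint, by Lemma 5 applied to each $\alpha_i$ extended by one step of $e_i$.

Let $d$ be a call by a new process. Its targets are one private target of each $e_i$ and $k-r$ unused words, so its neighbors are exactly $e_1,\dots,e_r$. Let $C_0$ be the configuration after $\alpha_1\cdots\alpha_r$ and the invocation of $d$.

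**Lemma 7.** *Suppose that, throughout every continuation of $C_0$,*

$$\text{each } e_i \text{ that is poised to apply CAS outside } L_i \text{ is settled.}\tag{2}$$

*Then in some continuation of $C_0$, the range of $d$ meets every $L_i$.*

We cannot simply handle the races one at a time, because a process that we activate in one race may learn of the others and settle them with reads and writes. Instead we count executions, following the proofs that set agreement is impossible [6, 7]. We first adapt their block executions to locations that support both writes and CAS.

**Players.** By Lemma 3, gadget $i$ has calls $f_i^+$ and $f_i^-$ whose next steps are CASes in $L_i$. In the gadget alone, these steps settle $e_i$ to succeed and to fail, respectively. One of the two calls may be $e_i$ itself. We define $r+1$ players.

- Player 0 executes the steps of $d$. It is *finished* when $d$ returns.
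- Player $i\ge1$ has a sign $b_i\in\{+,-\}$. It first executes the pending step of $f_i^{b_i}$. It then executes steps of $e_i$, and is *finished* as soon as $e_i$ has returned or is poised to apply CAS outside $L_i$.

Player $i\ge1$ thus applies CAS only in $L_i$. By (2), $e_i$ is settled once player $i$ is finished.

**Schedules.** A *schedule* consists of the signs and a sequence of nonempty sets of players, called *blocks*. Each player in a block takes one step, and finished players do not appear again. A schedule is *complete* if all players finish.

Responses are defined as follows. Each location has a list of writes and CASes, sorted by *stamps*, which are lexicographically ordered pairs. The list initially holds a write of the location's value in $C_0$, with stamp $(0,0)$.

Suppose that player $p$ writes or applies CAS to a location. Let $(t,q)$ be the largest stamp in that location's list at the end of $p$'s previous block, or $(0,0)$ if this is $p$'s first step. A write receives stamp $(t+1,p)$, as in multi-writer register constructions [22]. A CAS receives stamp $(t,q)$.

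A block first inserts its writes and CASes, in increasing order of players, each after all entries of smaller or equal stamp. A CAS gets the response obtained by executing the list in order. Each read in the block then returns the value produced by the whole list.

Distinct writes in a list have distinct stamps, and each CAS follows the write whose stamp it carries. A new entry therefore lands at the end of the list or directly before a write. In neither case does it alter an earlier response.

**Lemma 8.** *For every schedule $\sigma$, there is a continuation of $C_0$ in which the players take the same steps with the same responses, and the writes and CASes on each location occur in list order.*

*Proof.* Build the continuation while processing the schedule. Append each read, and each entry that lands at the end of its list. Any other entry lands directly before a write $w$. Insert its step directly before $w$ in the continuation. There it gets the response prescribed by the list and affects no other step.

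We must check that $w$ comes after the previous step of the inserting player. Let $\theta$ be the largest stamp in the list at the end of that player's previous block. Every entry with a stamp above $\theta$ was created after that block. Its step was either appended or placed directly before another such entry. By induction, all these entries follow every step that existed at the end of that block, and $w$ is one of them. ∎

Let $C(\sigma)$ be the final configuration of this continuation. Lemma 8 also shows that there are finitely many schedules.

**Flips.** For a complete schedule $\sigma$ and a player $p$, let $\sigma^p$ be $\sigma$ without its trailing blocks $\{p\}$. We recover $\sigma$ from $\sigma^p$ by running $p$ alone until it finishes. If $p$ occurs in $\sigma^p$, then $\sigma^p$ has exactly one of the forms

$$\beta\ \{p\}\ B\ \gamma\qquad\text{and}\qquad\beta\ (B\cup\{p\})\ \gamma,$$

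where $B\neq\emptyset$ and $p$ occurs in neither $B$ nor $\gamma$. To *flip* $\sigma$ at $p$, we replace one form by the other and then run $p$ alone until it finishes. If $p\ge1$ does not occur in $\sigma^p$, we instead reverse $b_p$ and then run $p$ alone after $\sigma^p$.

**Lemma 9.** *Let $\sigma$ be complete. Suppose that either $p=0$ and $p$ occurs in $\sigma^0$, or $p\ge1$ and $d$ applies no CAS in $L_p$. Then the flip at $p$ is a complete schedule $\tau\neq\sigma$, whose flip at $p$ is $\sigma$. The schedules $\sigma^p$ and $\tau^p$ produce the same lists, and the same steps and responses for every player other than $p$.*

*Proof.* This is immediate if $p$ does not occur in $\sigma^p$. Otherwise, $\beta$ determines the next steps of the players in $B\cup\{p\}$, and their stamps. The order of insertion matters only for new entries with equal stamps in the same list, and such entries are CASes.

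If $p=0$, then $p$ is inserted first in both forms. If $p\ge1$, no other player applies CAS in $L_p$. So both forms yield the same lists after these steps. These lists determine the responses of the players in $B$, and $\gamma$ then proceeds identically.

The exchanged sequence does not end in $\{p\}$. It therefore equals $\tau^p$, and a second flip restores $\sigma$. ∎

*Proof of Lemma 7.* Suppose that the range of $d$ always misses some $L_i$. Call a complete schedule *good* if $d$ succeeds in it. We show that the number of good schedules is both even and odd.

*The number is even.* Flip each good schedule at the least $i$ such that the range of $d$ misses $L_i$. By Lemma 9, the steps and responses of $d$ do not change. The result is good and has the same least $i$, so this pairs up the good schedules.

*The number is odd.* First consider a good $\sigma$ such that player 0 occurs in $\sigma^0$, and let $\tau$ be its flip at 0. Players $1,\dots,r$ are finished in $C(\sigma^0)$ and $C(\tau^0)$, and these configurations differ at most in the state of $d$. By (2) and Lemma 2, each $e_i$ is settled with the same outcome in both.

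By the construction in Lemma 8, appending a block $\{0\}$ either extends the continuation by one step or changes only the state of $d$. By (2) and Lemma 2 again, this preserves the outcome of each $e_i$. The outcomes therefore agree in $C(\sigma)$ and $C(\tau)$. By (1), $d$ succeeds exactly when all the $e_i$ fail, so $\tau$ is good. Hence flips at 0 pair up these schedules.

In the remaining complete schedules, $d$ takes its steps after all other players have finished. By Lemma 5, each player $i\ge1$ then behaves as it would alone after $\alpha_i$, and $e_i$ is settled to succeed exactly when $b_i=+$. Such a schedule is good exactly when all signs are $-$.

With these signs, player $i$ takes a fixed number $m_i$ of steps. So we must count the sequences of blocks over $\{1,\dots,r\}$ in which each $i$ occurs $m_i$ times. Their number $D(m)$ satisfies $D(0)=1$ and, for $m\ne0$,

$$D(m)=\sum_{\emptyset\ne B\subseteq\{i\,:\,m_i>0\}}D(m-\mathbf 1_B).$$

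The sum has an odd number of terms, so $D(m)$ is odd by induction. ∎

### 3.3 The Lower Bound

**Theorem 10.** *Let $1\le r\le k$ and $n\ge3r^{r-1}$. Every deterministic, lock-free, weakly DAP implementation of $k$-CAS for $n$ processes has an execution, with at most one call per process, in which some call applies CAS to at least $r$ distinct locations.*

*Proof.* Suppose not. Let $N_1=2$ and $N_{j+1}=rN_j+1$, so that $N_r\le3r^{r-1}$. We show by induction on $j\le r$ that any $N_j$ processes and $kN_j$ words support a gadget of level $j$.

For $j=1$, invoke two calls that share exactly one target. Each is bivalent, and Lemma 3 yields the gadget.

For $j<r$, take $r$ disjoint gadgets of level $j$ and form $C_0$. Their territories are disjoint, so the conclusion of Lemma 7 contradicts our supposition. Hence (2) fails: after some continuation, some $e_i$ is bivalent and poised to apply CAS to a location $\ell\notin L_i$.

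Continue to a configuration that is critical for $e_i$. The territory of $e_i$ now contains $L_i\cup\{\ell\}$, and $e_i$ has lost only the private target that it shares with $d$. This is a gadget of level $j+1$.

In a gadget of level $r$, one more step gives the distinguished call a range of size at least $r$, a contradiction. ∎

## 4 MCAS with $O(\log n\log^*n)$ CAS Locations

### 4.1 High-level Description

Calls announce themselves at their targets using writes. Conflicting calls merge into *teams*, and a team applies its members' calls in batches. A team takes each decision by consensus among its members.

The consensus protocol relies on reads and writes for safety. It needs CAS only to terminate, and any location will do, provided that the participants eventually use the same one. Each call keeps a *label* that names the location it currently uses. Labels have ranks, and a call changes its label only to one of higher rank. As in union by rank, a team with a label of rank $\rho$ has at least $2^\rho$ members.

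The main difficulty is to keep teams small and connected in a long execution. No call returns until its team *closes*, and the rules guarantee that all members of a team were pending at one instant. A team therefore has at most $n$ members.

### 4.2 Technical Details

**Structures and Terminology.** A *board* is a growing set stored in $n$ single-writer registers. A process *posts* an item by adding it to its own register, if it is not already there. Each word $x$ has a board `Board[x]`.

Each call $u$ has a unique name that includes its process and arguments, and names are totally ordered. The call owns:

- a flag `Present[u]`, which makes $u$ *present* once it is set;
- *slots* $(u,1),(u,2),\dots$, where each slot $s$ has a register `Dec[s]`, a board `Labels[s]`, and adopt-commit objects `AC[s,1]`, `AC[s,2]`, …;
- CAS locations `Table[u]`, initially an empty map, and `Next[u,ρ]` for $\rho\ge0$, initially $\bot$.

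An *adopt-commit* object returns one of its inputs together with a flag `sure`. If all inputs are equal, all flags are set. If some process receives $v$ with the flag set, all processes receive $v$. It has a wait-free implementation from reads and writes [11].

A slot $s$ is *decided* once `Dec[s]` is written. A decision is one of `aim(w)`, `join(w)`, `cancel`, `apply(S)` and `close`, where $w$ is a call and $S$ is a set of calls. A call is *applied* if it occurs in a decided `apply`.

Each present call has a *current slot*. To compute it, start every call at its first slot and use the following rules for as long as possible.

- **A1.** If the current slot of $u$ holds `aim`, `cancel` or `apply`, advance $u$ to its next slot.
- **A2.** Say that $u$ *points to* $w$ if its current slot holds `join(w)`. If the pointers form a cycle, advance the least call on the cycle.

Distinct enabled applications involve disjoint sets of calls, so they commute and the result is unique, as in cycle popping [23]. The final pointers form a forest, whose trees are the *teams*.

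The *slot of a team* is the current slot of its root. The team is *live* if this slot is undecided, and *closed* if it holds `close`. A live team *aims at* $w$ if the preceding slot of its root holds `aim(w)`. Otherwise it is *free*. For distinct live teams, we write $W\to T$ if $W$ aims at a member of $T$.

**Scans.** A *pass* starts from a set of words and reads their boards. For each call $u$ that has a start mark but no end mark on a board it has read, the pass reads `Present[u]`. If the flag is set, the pass *explores* $u$: it reads the decisions of $u$ up to the first undecided slot, and goes on to the unread boards of $u$'s targets.

A *scan* repeats passes until two consecutive ones read the same values from the same registers [1]. By Lemma 15, this gives the caller everything it needs below, as of a single instant.

**Algorithm.** Listing 1 shows the two operations.

```
Listing 1: The main algorithm.

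read(x):
  scan({x}); return the value of x

kCAS, executed by call c:
  label := (c,0)
  for each target x: post <start,c> on Board[x]
  Present[c] := true
  loop
    scan(targets of c)
    if c's team is closed: exit loop
    post each apply decision held by a member of c's team
      on the boards of the words it mentions
    propose(slot of c's team, proposal given by R1-R4)
  for each target x: post <end,c> on Board[x]
  return the response recorded for c
```

A member of a live team $T$ chooses its proposal from its scan as follows.

- **R1.** Suppose that $T$ aims at $w$, and let $W$ be the team of $w$. Propose `join(w)` if $W\ne T$, $W$ is live, and either $W$ has an unapplied member or $W\to T$. Otherwise propose `cancel`.
- **R2.** Suppose that $T$ is free and its set $S$ of unapplied members is nonempty. If a member of $S$ has a present, unapplied neighbor $w\notin T$, propose `aim(w)`. Otherwise propose `apply(S)`.
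- **R3.** Suppose that $T$ is free, all its members are applied, and there is a path $T_m\to\dots\to T_1\to T$ in which $T_m$ has an unapplied member. Take a shortest such path. Propose `aim(w)` for a member $w$ of $T_1$ that has a neighbor in $T$.
- **R4.** In all other cases, propose `close`.

The *value* of a word is the one with the highest version among the `apply` decisions that mention it, or the initial value (version 0) if there are none. To propose `apply(S)`, a call simulates the calls of $S$ in order of their names, starting from the scanned values. The proposal records their responses. For each target of a call in $S$, it also records the resulting value and a version one higher than the scanned one.

Listing 2 shows the consensus protocol. A label is a pair $(u,\rho)$ of a call and a *rank*.

```
Listing 2: Consensus on a slot.

propose(s,v):
  for i = 1,2,...
    (sure,v) := AC[s,i](v)
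    if sure: Dec[s] := v; return
    post label on Labels[s]; read Labels[s]
    if a label of higher rank was read: label := that label
    else if another label of the same rank was read:
      label := promote(label, that label)
    let label = (u,ρ)
    while (map := Table[u]) has no entry for (s,i):
      CAS(Table[u], map, map with (s,i) mapped to v)
    v := map[(s,i)]

promote((u,ρ),(u',ρ)):
  z[0] := u
  for i = 0,...,g+11
    CAS(Next[z[i],ρ], ⊥, if i = 0 then u' else stop)
    z[i+1] := Next[z[i],ρ]
    if z[i+1] = stop: return (z[i],ρ+1)
  choose i in 1..10 with col(z[i]) < col(z[i+1]) > col(z[i+2])
  return (z[i],ρ+1)
```

Here `col` is the Cole–Vishkin coloring [10] along the pointers `Next[·,ρ]`. A call starts with its process number in $\{0,\dots,n-1\}$ as its color. In each iteration it takes the color $2h+b$, where $h$ is the lowest bit position at which its color differs from its successor's, and $b$ is its own bit there. Each iteration keeps a call's color different from its successor's. After $g=O(\log^*n)$ iterations, all colors are below 6, and the color of a call depends only on it and its next $g$ successors.

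**Theorem 11.** *For all $k\ge1$ and $n\ge2$, the algorithm is a deterministic, linearizable, lock-free, weakly DAP implementation of $k$-CAS, using unbounded memory. In every execution:*

1. *every call applies CAS to $O(\log n\log^*n)$ distinct locations;*
2. *a call that overlaps no neighboring call performs no CAS;*
3. *read operations perform only reads.*

The proof is in the Appendix. Together with Theorem 10, it gives the following.

**Corollary 12.** *Let $n^*(k)$ be the least $n$ for which every deterministic, lock-free, weakly DAP implementation of $k$-CAS has a call with a range of size at least $k$. Then*

$$2^{\Omega(k/\log^*k)}\le n^*(k)\le3k^{k-1}.$$

*Proof.* Theorem 10 gives the upper bound, and hence $\log^*n^*(k)=O(\log^*k)$. Theorem 11 gives $k=O(\log n^*(k)\cdot\log^*n^*(k))$. ∎

## 5 Related Work

**Implementations of MCAS.** Table 1 compares our algorithm with two descriptor-based algorithms. Both are far cheaper than ours in reads and in memory. More recently, Unno, Sugiura and Ishikawa [21] improved throughput by regulating helping. Their algorithm also applies CAS to every target of a successful call.

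| | CASes in a successful uncontended call | Worst-case range |
|---|---|---|
| Harris et al. [15] | $3k+1$ | at least $k+1$ |
| Guerraoui et al. [13] | $k+1$ | at least $k+1$ |
| Theorem 11 | $0$ | $O(\log n\log^*n)$ |

*Table 1: Use of CAS in lock-free implementations of $k$-CAS.*

Avoiding CAS in the absence of contention is not a new idea. Luchangco, Moir and Shavit [20] did so for consensus, and Attiya et al. [4] for general objects. Such algorithms, including ours, rely on ordering writes before later reads, which requires fences on real machines. The new part of Theorem 11 is the bound on the range in every execution, together with weak DAP.

**Lower bounds under DAP.** The closest work is [13], from which we take the question and the notion of range. Proposition 4 is an easy analogue of a theorem of Guerraoui and Kapałka [12], who ruled out strict DAP for obstruction-free transactional memory. Guerraoui and Letia [14] discuss the relation between DAP and scalability.

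Under weak DAP, there are lower bounds on the writes [5] and on the expensive synchronization patterns [19] of wait-free read-only transactions. Attiya and Dagan [3] bound the number of steps needed to replace two-word operations by single-word ones. None of these results bounds the number of CAS locations. Some variants of DAP also restrict step complexity in terms of contention, and we make no such claim for our algorithm.

**General techniques.** Block executions come from work on set agreement [9]. Pairing them by moving the last step of a process that others have seen follows Attiya and Rajsbaum [7] and Attiya and Paz [6]. Those arguments concern reads and writes. Lemma 7 adds CAS, by always flipping a player whose territory $d$ avoids.

Alternating adopt-commit objects with a step that reconciles values follows Aspnes [8]. Cole–Vishkin coloring was used for multi-word operations in [2, 3]. The difficulty of linking by rank with single-word CAS is discussed by Jayanti and Tarjan [18].

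## 6 Conclusion

Under weak DAP, whether lock-free $k$-CAS can be packed depends on the number of processes, and the threshold is $2^{k^{1\pm o(1)}}$. Two gaps remain. For $k\ge\log n$, our bounds on the range differ by a factor $O(\log\log n\log^*n)$. For fixed $k\ge2$, we do not know whether the optimal range stays bounded as $n$ grows.

## A Appendix: Correctness of the Algorithm

We first establish invariants and then prove each part of Theorem 11. Lemmas 14 and 15 are proved together by induction on the length of the execution.

**Lemma 13.** *All writes to `Dec[s]` store the same value, and this value was proposed for $s$.*

*Proof.* Every table entry for $(s,i)$ is an output of `AC[s,i]`. Hence every input to round $i+1$ is an output of `AC[s,i]`, and by induction it is a proposal. Consider the least round in which some call is sure, say of $v$. All outputs of that round equal $v$, and so do all values in later rounds. ∎

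**Lemma 14.** *Teams never split. Every decision is made in the slot of a live team. If $s$ is the slot of a call's team, it remains so as long as $s$ is undecided, and forever if $s$ holds `close`. A team that aims at $w$ contains a neighbor of $w$. Every team is connected in the neighbor graph.*

*Proof.* A new decision disables no application of A1 or A2, so the new forest is obtained by continuing from the old one. No rule applies inside a tree whose root slot is undecided or holds `close`. Such a tree changes only when another tree attaches to it.

A call proposes only to a slot that was its team's slot at its scan. So when a slot is decided, it is still the slot of that team. The possible effects are these.

- The decisions `aim`, `cancel` and `apply` advance the root, and `close` closes the team.
- A `join(w)` with $w$ in another team attaches the tree to that team, whose slot is unchanged.
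- A `join(w)` with $w$ in the same team creates one cycle. Rule A2 removes one pointer of the cycle, leaving a free team with the same members.

Rule R2 chooses a neighbor of a member. So does R3, where a suitable $w$ exists by induction, because $T_1$ aims at a member of $T$. Since `join(w)` is proposed only while aiming at $w$, merges preserve connectivity. ∎

**Lemma 15.** *Every completed scan has an instant for which it correctly determines:*

*(a) for a call, whether its team is live and, if so, the team's slot and all the information used in R1–R4;*

*(b) all `apply` decisions that mention a word whose board was read.*

*Proof.* The registers read by a scan never return to an earlier value. So they all hold the values read at an instant between the last two passes.

(a) A call posts end marks only after its team is closed. Hence every member of a live team has start marks, and no end marks, at all its targets. By connectivity, a pass that reads the board of a target of one member explores the whole team. It then also explores every live team containing a neighbor of a member. This covers all the live teams mentioned in R1–R4.

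The scanner runs A1 and A2 on the explored calls. A decided `join(w)` in a slot of $u$ puts $u$ and $w$ in one team forever, so each application of a rule stays within one team. The computation is therefore exact for every explored live team.

For a closed team, the computation is a partial run of the global one. It meets only slots up to the true current slots, and these are all decided. Hence an explored call is in a live team exactly when its computed pointers lead to an undecided slot. A present but unexplored neighbor of an explored call has posted an end mark, so its team is closed.

A call is applied only in a slot of a member of its own team. So the scanner knows which members of the explored live teams are applied. Word values are given by (b).

(b) Suppose that slot $(z,j)$ holds `apply(S)`, that $u\in S$ targets $x$, and that `Board[x]` was read. If the team of $u$ is live, then $z$ is explored. If it is closed, then $(z,j+1)$ is decided. The proposer of that decision first posted `apply(S)` on `Board[x]`. ∎

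**Lemma 16.** *All members of a closed team are applied. For every team, there is an instant at which all its members are pending. In particular, its members overlap pairwise and belong to distinct processes.*

*Proof.* The members of a live team are all pending. Now suppose that slot $s$ is decided `close`, and let $t_0$ be the instant of a scan that produced this proposal. From $t_0$ on, let $T$ denote the team whose slot is $s$. It never aims again.

Call an aiming team *cleared* if the condition for `join` in R1 has held at some instant since its slot became current. Draw an arrow from each cleared team to the team of the call at which it aims. Each team has at most one outgoing arrow, and a team can join another only along its arrow.

Let $U$ be the set of calls in $T$ or in a team with a path of arrows to $T$. At $t_0$, all calls in $U$ are pending. They are also applied, since otherwise R2 or R3 would have been used instead of R4. It suffices to show that $U$ never gains a member. We check the events that change teams or arrows, one at a time.

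- A newly present call forms a team without arrows.
- A decision that merges no teams can only remove an arrow.
- A merge contracts the only outgoing arrow of the joining team. This does not change which calls can reach $T$.
- A team $X$ becomes cleared and gains an arrow to $W$. This matters only if $W\subseteq U$. Then all members of $W$ are applied, so R1 requires $W\to X$. Hence $W\neq T$, and the path from $W$ to $T$ starts with an arrow to $X$. So $X\subseteq U$ already. ∎

**Lemma 17.** *The algorithm is linearizable.*

*Proof.* Linearize a read at the instant of its scan. Linearize the calls of a decision `apply(S)` when it is first written, in the recorded order. They belong to a live team at that time, so they are pending.

Let this decision be made in slot $s$ at time $t'$, from a scan at time $t$. Between $t$ and $t'$, the team of the calls in $S$ has slot $s$, so no other decision applies them. Each call is thus applied at most once. By Lemmas 15 and 16, a returning call has been applied and returns its recorded response.

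It remains to show that the values scanned at $t$ are still current at $t'$. Suppose that another decision `apply(S')` mentions a common word. Say it is made in slot $s'\ne s$ at a time $t''\in(t,t')$, from a scan at time $t_1<t''$. Choose $u\in S$ and $u'\in S'$ with a common target.

At time $\max(t,t_1)$, both slots are undecided. So $u$ and $u'$ are present and unapplied, and they lie in the distinct teams with slots $s$ and $s'$. By R2, the scan at that time yields an `aim`, a contradiction.

Hence the versions of each word increase by one in the order of the decisions. Every batch and every read uses the current values. ∎

**Lemma 18.** *Every call applies CAS to at most $(g+13)\lfloor\log n\rfloor+1$ locations. A call that overlaps no neighboring call performs no CAS.*

*Proof.* By induction, Listing 2 accesses only structures owned by members of the caller's team. The labels and `Next` pointers in those structures name only members of that team.

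A call and its `Next` successor are distinct members of one team, so they have distinct process numbers by Lemma 16. The coloring is therefore well defined. It is the same for all callers, because each pointer is set only once.

The index chosen in `promote` exists. A sequence over six colors with distinct consecutive terms and no interior local maximum first decreases and then increases, so it has at most 11 terms.

Fix a time and a team. Let $A_\rho$ be the set of members $u$ such that some call has held the label $(u,\rho)$. All calls visited by a promotion at rank $\rho$ lie in $A_\rho$, so $A_{\rho+1}\subseteq A_\rho$. Say that $v$ is a *child* of $u$ if `Next[v,ρ]` $=u$.

Every $u\in A_{\rho+1}$ has a child in $A_\rho$, because both writing `stop` and choosing by colors happen only at an index $i\ge1$. We claim that no child $v$ of $u$ lies in $A_{\rho+1}$. Since `Next[v,ρ]` is not `stop`, $v$ could only have been chosen by colors. Then $u$ has a successor of smaller color, so $u$ is chosen by neither rule, a contradiction.

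Distinct calls have disjoint sets of children, so $|A_{\rho+1}|\le|A_\rho|/2$. Since $|A_0|\le n$ by Lemma 16, all ranks are at most $\lfloor\log n\rfloor$.

Every change of label raises the rank. A call therefore uses at most $\lfloor\log n\rfloor+1$ tables. It makes at most $\lfloor\log n\rfloor$ promotions, each on at most $g+12$ locations.

Finally, a call that overlaps no neighboring call is always alone in its team, by Lemmas 14 and 16. It is the only proposer in its slots, so it is always sure in round 1 and reaches no CAS. ∎

**Lemma 19.** *An execution with finitely many calls has finitely many decisions.*

*Proof.* Suppose not. Eventually no call becomes present or applied, and no team merges or closes. Call a team *busy* if it takes infinitely many decisions. Consider only slots that become current after this time, and after the last decision of every team that is not busy.

These slots are not decided `apply` or `close`. They are not decided `join` either, since R1 proposes it only towards another team. So each busy team alternates between `aim` and `cancel`.

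Suppose that a busy team has an unapplied member. By R2 it aims at an unapplied call in another team, which is live by Lemma 16. Every proposal for its next slot is then `join`, a contradiction. So busy teams have only applied members, and they aim by R3.

Call a path as in R3 *steady* if its last team is busy and its other teams are not. A steady path persists forever. Every path used in R3 has a steady initial part, which ends at its first busy team.

Choose a steady path of minimum length, ending at $T$. Each later aim of $T$ uses a path that is no longer, and by minimality that path is steady too. So $T$ aims at a member of a team $T_1$ for which $T_1\to T$ holds forever. Every proposal for the next slot of $T$ is then `join`, a contradiction. ∎

**Lemma 20.** *The algorithm is lock-free.*

*Proof.* Suppose that finitely many operations return in an infinite execution. Then there are finitely many operations and, by Lemma 19, finitely many decisions. The registers read by scans change finitely often, so no scan runs forever. Also, only finitely many slots are used.

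Suppose that the set $P$ of calls executing infinitely many rounds for some slot $s$ is nonempty. Ranks are bounded, so their labels eventually stop changing. These labels are posted on `Labels[s]` and read by all calls in $P$. They must be equal, since otherwise one of them would change.

For large $i$, only calls in $P$ reach round $i$, and they all use the same table in it. They enter round $i+1$ with the same value and become sure, a contradiction.

So there are finitely many rounds in total, and tables change finitely often. Hence no CAS loop runs forever, and no `propose` does either. Each iteration of the loop in Listing 1, except the last, ends with a slot decided that was undecided at its scan. Every operation thus takes finitely many steps, a contradiction. ∎

**Lemma 21.** *The algorithm is weakly DAP.*

*Proof.* Say that an operation $u$ is *near* an operation $o$ if $u=o$, or if a path of neighbors that all overlap $o$ leads from $o$ to $u$. We claim that every location accessed by $o$ is owned by a call near $o$, or belongs to the board of a target of an operation near $o$.

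In a scan, the start and end marks of a call on a board lie in the same register. A call seen with only its start mark is therefore pending at that read, and the claim follows by induction along the pass. All other accesses are to structures and targets of members of the caller's team. These members are near the caller by Lemmas 14 and 16.

Suppose that two operations access, or are poised to access, the same location. Then their paths end at the same call, or at operations with a common target. Joining the two paths gives the path required by Definition 1. ∎

A read operation consists of a scan, which only reads. Lemmas 17, 18, 20 and 21 therefore prove Theorem 11.
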